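# One Spare Regenerator per Node: Additive Approximation for Multiple Sets of Requests

Claude

*Autonomous unpublished manuscript*

***Abstract*—We are given a network with $n$ nodes and $p$ alternative traffic patterns, each a set of lightpaths with fixed routes that must be regenerated at least every $d$ hops. Minimizing the total number of regenerators is known to admit no PTAS unless P = NP. We ask how many regenerators *per node* are lost because a regenerator cannot be split among lightpaths, and we prove that the answer is one. If an integral placement satisfies a pattern fractionally, then one more regenerator at each node satisfies it integrally, and this spare cannot be omitted in general. Hence a feasible placement with fewer than $\mathrm{OPT}+2n$ regenerators can be computed in polynomial time, with $d$ and $p$ part of the input. In that setting, $\mathrm{OPT}+(1-\varepsilon)n$ is NP-hard to achieve. On instances with $\mathrm{OPT}\ge\lambda n$, for integers $\lambda\ge2$, the best polynomial-time ratio for computing a placement is $1+\Theta(1/\lambda)$ unless P = NP. The feasibility proof is topological and does not efficiently determine which lightpath uses which regenerator. A second polynomial-time algorithm also outputs these assignments, with ratio $1+\mathcal O(\log(p\lambda)/\lambda)$ on the same instances.**

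***Index Terms*—Optical networks, regenerators, additive approximation, rounding, fair splitting.**

## I. Introduction

### A. Background

An optical signal degrades as it travels, and after a bounded number of hops it has to pass through a regenerator. Regenerators are expensive, each handles a single lightpath, and they are often installed before the traffic is known. Mertzios, Sau, Shalom, and Zaks [1] modeled this situation by a list of $p$ traffic patterns, any one of which the installed regenerators must be able to satisfy. Their cost is the total number of regenerators. The number of nodes hosting regenerators had been studied by Flammini *et al.* [2], and online variants are treated in [3].

For fixed $d,p\ge2$, where $d$ is the hop bound, it is shown in [1] that the problem has no PTAS unless P = NP. The same article gives an algorithm with ratio $\min\{p,H_{dp}-1/2\}$, where $H_m$ is the $m$-th harmonic number. We know of no better published guarantee for general networks.

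The hard instances of [1] need at most one regenerator at each node. A backbone node, however, may be crossed by hundreds of lightpaths and host dozens of regenerators. One would like to know whether the difficulty of the problem grows with the traffic. If regenerators could be split among lightpaths, the problem would be a linear program, so we ask:

*How many extra regenerators does a node need to make up for the fact that regenerators are indivisible?*

One might expect the answer to grow with the traffic, as the error of independent random rounding does. It might also grow with the length of the lightpaths, since moving one regenerator can force all the others on its lightpath to move. We prove that the answer is one.

### B. Definitions

Let $G=(V,E)$ be an undirected graph with $n=|V|$. A *lightpath* is a simple path in $G$, and a *pattern* is a finite collection of lightpaths, in which a route may be repeated. A *slot* of a pattern $L$ is a pair $(v,\ell)$, where $\ell\in L$ and $v$ is an internal vertex of $\ell$. A *window* is a set of $d$ consecutive slots of one lightpath.

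A *fractional assignment* for $L$ gives each slot a value $y(v,\ell)\in[0,1]$, so that the values in each window sum to at least 1. It is an *assignment* if all values are 0 or 1. Thus an assignment $d$-satisfies $L$ in the sense of [1]. The *usage* of a vertex $v$ is $y(v)=\sum_\ell y(v,\ell)$.

A *placement* is a function $r:V\to\mathbb Z_{\ge0}$, and its *cost* is $\sum_v r(v)$. It *serves* $L$ if some assignment for $L$ has $y(v)\le r(v)$ for all $v$. A function $x:V\to\mathbb R_{\ge0}$ *serves $L$ fractionally* if some fractional assignment has $y(v)\le x(v)$ for all $v$. The problem of [1] can be stated as follows.

> **$(d,p)$-Total Regenerators ($(d,p)$-TR)**
> **Input:** A graph $G$ and patterns $L_1,\dots,L_p$.
> **Output:** A placement that serves every $L_i$, and for each $i$ an assignment witnessing this.
> **Objective:** Minimize the cost of the placement.

The optimum is denoted by OPT. In the *placement version*, only the placement has to be output. This is the decision of how much equipment to install at each node. Unless stated otherwise, $d$ and $p$ are part of the input.

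### C. Our contribution

Our main result, proved in Section IV, is that whenever $x$ serves a pattern fractionally, the placement $\lceil x\rceil+1$ serves it. We also show that $\lceil x+s\rceil$ can fail for every $0\le s<(\sqrt5-1)/2$, even if $d=2$ and $p=1$. In particular, neither $\lceil x\rceil$ nor $\lfloor x\rfloor+1$ is enough.

It follows that the placement version can be solved in polynomial time within an additive error of $2n$. If the optimum averages 20 regenerators per node, for example, the error is below 10%, whatever $d$ and $p$ are. The hardness results of Section III show that the constant 2 cannot be lowered below 1. They also show that the resulting ratio $1+2/\lambda$ for instances with $\mathrm{OPT}\ge\lambda n$ has the right dependence on $\lambda$.

In Section V we compute the assignments as well, at cost
$$\mathrm{OPT}+\mathcal O\big(n\log(\min\{p,n\}\cdot(2+\mathrm{OPT}/n))\big).$$
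Section VI treats bounded vertex capacities and weighted edges, both proposed for study in [1], as well as patterns that are not listed in advance. Section VII contains open questions.

Our methods build on the following work. Fair independent sets in colored paths were introduced by Aharoni *et al.* [4], and we use the theorem of Alishahi and Meunier [5]. Rounding one binary digit at a time is a classical technique [6]. Alon and Graur [7] split necklaces efficiently by alternating cuts with linear algebra.

The closest work is that of Balasubramanian, Kalyanasundaram, and Velauthapillai [8]. They combine digit-by-digit rounding with fair independent sets for scheduling, matching, and matroid intersection. In polynomial time they lose $\mathcal O(\log N)$ per color on instances of size $N$. For their scheduling problem, they also show that the linear program distinguishes error 0 from error at least 3.

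We follow the same scheme, for overlapping covering constraints, and add two ingredients. The first is a potential argument that uses both sets of a fair splitting and gives the exact constant 1. The second is a cutting rule whose errors have a small exponential moment. In the unweighted case this implies the $\mathcal O(\log N)$ bound of [8] for fair independent sets in paths. It is also what makes our ratio independent of the size of the network when $p$ is fixed.

## II. Preliminaries

**Notation.** Logarithms are in base 2, and $a^+=\max\{a,0\}$. Operations on functions are pointwise. All constants hidden by $\mathcal O(\cdot)$ are absolute.

**Fair splitting.** The next statement is derived in [5] from a combinatorial form of the Borsuk–Ulam theorem.

*Fact 1 ([5, Theorem 1]):* Let the vertices of a path be partitioned into nonempty sets $U_1,\dots,U_m$. There are disjoint independent sets $S_1,S_2$ that together cover all but exactly one vertex of each $U_j$, and such that $|S_i\cap U_j|\ge|U_j|/2-1$ for all $i,j$.

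The numbers $|S_1\cap U_j|$ and $|S_2\cap U_j|$ sum to $|U_j|-1$. Both therefore lie in $[\,|U_j|/2-1,\ |U_j|/2\,]$, so they differ by at most 1.

**Hardness of approximation.** Our reductions start from two known results.

*Fact 2 ([1, Lemma 1 and the proof of Proposition 1]):* For some $\varepsilon_0>0$, it is NP-hard to approximate OPT within a factor $1+\varepsilon_0$ on instances of $(2,2)$-TR with $n/3\le\mathrm{OPT}\le n$.

In those instances OPT is the vertex cover number of $G$, and all degrees are 2 or 3. This gives the stated bounds on OPT.

*Fact 3 ([9]):* For all $d\ge3$ and all small $\delta>0$, it is NP-hard to distinguish $d$-uniform hypergraphs on $m$ vertices with vertex cover number at most $(\frac1{d-1}+\delta)m$ from those with vertex cover number at least $(1-\delta)m$.

## III. Hardness results

In this section we derive from Facts 2 and 3 that an error proportional to $n$ is unavoidable, however heavy the traffic is.

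*Theorem 1:* Unless P = NP, the following hold for the placement version.

(a) For every $\varepsilon>0$ there is a $d$ for which no polynomial-time algorithm guarantees cost at most $\mathrm{OPT}+(1-\varepsilon)n$, when $p$ is part of the input.

(b) There is a $\gamma>0$ such that, for every integer $\lambda\ge1$, no polynomial-time algorithm has ratio $1+\gamma/\lambda$ on instances with $d=p=2$ and $\mathrm{OPT}\ge\lambda n$.

*Proof:* (a) Choose $d$ and $\delta$ with $\frac1{d-1}+2\delta<\varepsilon$. Given a $d$-uniform hypergraph on $m$ vertices, let $G$ be the complete graph on these vertices and two new ones. For each hyperedge, create a pattern with a single lightpath. This lightpath joins the two new vertices, and its internal vertices are those of the hyperedge.

Then OPT is the vertex cover number. In the first case of Fact 3, the algorithm would return a cost of at most $(\frac1{d-1}+\delta)m+(1-\varepsilon)(m+2)$. For large $m$ this is less than $(1-\delta)m$, so the algorithm would distinguish the two cases.

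(b) Take an instance as in Fact 2. For each vertex $v$, add three new vertices forming a path $a_v,b_v,v,a'_v$, and add $4\lambda$ lightpaths with this route to both patterns. The new graph has $4n$ vertices. We claim that its optimum is $\mathrm{OPT}+4\lambda n$.

Adding $4\lambda$ regenerators at each old vertex gives the upper bound. Conversely, let $r'$ serve the new patterns. Each lightpath added at $v$ uses $v$ or $b_v$. Hence, in either pattern, the old lightpaths use $v$ at most $r(v)=r'(v)+r'(b_v)-4\lambda$ times. So $r$ serves the old patterns, and its cost is at most the cost of $r'$ minus $4\lambda n$. This proves the claim.

The new instance thus has optimum at least $\lambda$ times its number of vertices. A ratio of $1+\gamma/\lambda$ on it would determine the old optimum within an error of
$$\frac\gamma\lambda(\mathrm{OPT}+4\lambda n)\le5\gamma n\le15\gamma\cdot\mathrm{OPT}.$$
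For $\gamma=\varepsilon_0/15$ this contradicts Fact 2. ■

## IV. One spare regenerator per vertex

In this section we prove the rounding theorem, deduce the additive approximation, and show that the spare is needed.

### A. The rounding theorem

Fix a pattern. An *assignment of order $j$* is a function $Y$ from the slots to $\{0,1,\dots,2^j\}$ whose sum over each window is at least $2^j$. An assignment of order 0 is an ordinary assignment. We again write $Y(v)=\sum_\ell Y(v,\ell)$.

List the slots at which $Y$ is odd, one lightpath after another and in order along each lightpath. Joining consecutive entries of the list gives a path $P(Y)$. Let $U_v$ be the set of odd slots located at $v$.

For an independent set $S$ of $P(Y)$, let $Y_S$ equal $\lfloor Y/2\rfloor$ on $S$ and $\lceil Y/2\rceil$ on all other slots. Then
$$Y_S(v)=\frac{Y(v)}2+\frac{|U_v|}2-|S\cap U_v|.\tag{1}$$

*Lemma 1:* If $Y$ has order $j\ge1$ and $S$ is independent in $P(Y)$, then $Y_S$ is an assignment of order $j-1$.

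*Proof:* The values of $Y_S$ lie in $\{0,\dots,2^{j-1}\}$. Consider a window with $m$ odd slots. These slots are consecutive in $P(Y)$, so at most $(m+1)/2$ of them belong to $S$. The sum of $Y_S$ over the window is therefore at least
$$\frac{2^j}2+\frac m2-\frac{m+1}2=2^{j-1}-\frac12.$$
Being an integer, it is at least $2^{j-1}$. ■

*Theorem 2:* If $x$ serves a pattern fractionally, then the placement $\lceil x\rceil+1$ serves it.

*Proof:* Put $c=\lceil x\rceil$. For an assignment $Y$ of order $j$, define
$$f_v(Y)=Y(v)-2^jc(v)-1,\qquad \Psi(Y)=\sum_{v\in V}f_v(Y)^+.$$
We need an assignment of order 0 with $\Psi=0$.

Let $y$ be a fractional assignment with usage at most $x$. Let $N$ be the number of slots, and choose $h$ with $2^h>N$. Rounding $2^hy$ up at every slot gives an assignment of order $h$. Each slot gains less than 1, so this assignment has $\Psi\le N$.

We claim that for every $Y$ of order $j\ge1$, there is an assignment of order $j-1$ whose value of $\Psi$ is at most $\Psi(Y)/2$. Apply Fact 1 to $P(Y)$ and the nonempty sets $U_v$, obtaining $S_1$ and $S_2$. If there is no odd slot, take $S_1=S_2=\emptyset$. By Lemma 1, both $Y_1=Y_{S_1}$ and $Y_2=Y_{S_2}$ have order $j-1$. By (1) and Fact 1, every vertex $v$ satisfies
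$$Y_1(v)+Y_2(v)\le Y(v)+1,\qquad |Y_1(v)-Y_2(v)|\le1.$$

The first inequality gives
$$f_v(Y_1)+f_v(Y_2)\le Y(v)+1-2^jc(v)-2=f_v(Y).$$
By the second, the integers $f_v(Y_1)$ and $f_v(Y_2)$ differ by at most 1, so one cannot be positive while the other is negative. Consequently,
$$f_v(Y_1)^++f_v(Y_2)^+=\big(f_v(Y_1)+f_v(Y_2)\big)^+\le f_v(Y)^+.$$
Summing over $v$ gives $\Psi(Y_1)+\Psi(Y_2)\le\Psi(Y)$, and the claim follows.

After $h$ applications of the claim we have an assignment of order 0 with $\Psi\le N/2^h<1$. Since $\Psi$ is a nonnegative integer, it is 0. ■

*Theorem 3:* A placement that serves all $p$ patterns and has cost less than $\mathrm{OPT}+2n$ can be computed in polynomial time. Its ratio is below $1+2/\lambda$ whenever $\mathrm{OPT}\ge\lambda n>0$.

*Proof:* Consider the program
$$\min\Big\{\sum_{v\in V}x(v)\ :\ x\text{ serves each of }L_1,\dots,L_p\text{ fractionally}\Big\}.\tag{2}$$
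With one additional variable for each slot of each pattern, this is a linear program of polynomial size. Its value is at most OPT. Compute an optimal $x$ and output $r=\lceil x\rceil+1$. By Theorem 2, applied to each pattern separately, $r$ serves them all. Finally, $r(v)<x(v)+2$ for every $v$. ■

Together with Theorem 1(b), this gives the ratio $1+\Theta(1/\lambda)$ stated in the abstract. The algorithm never computes a fair splitting. Fact 1 is used only to prove that its output is feasible.

### B. The spare is needed

*Proposition 1:* For every $0\le s<(\sqrt5-1)/2$, there are a pattern and a function $x$ such that, for $d=2$, $x$ serves the pattern fractionally but $\lceil x+s\rceil$ does not serve it.

*Proof:* Let $F_{-1}=0$, $F_0=1$, and $F_i=F_{i-1}+F_{i-2}$ for $i\ge1$. Then $F_{i+1}/F_i$ tends to $\varphi=(1+\sqrt5)/2$. As $s\varphi<1$, we can choose $\delta>0$ with $\delta+s\varphi<1$. Put $t_i=\delta F_i+s(F_{i+1}-1)$, so that
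$$t_{-1}=0,\qquad t_0=\delta,\qquad t_i=t_{i-1}+t_{i-2}+s\quad(i\ge1).$$
Since $t_i/F_i$ tends to $\delta+s\varphi$, there is a $q\ge2$ with $t_q\le F_q-1$. Let $M=F_q$. Then $0\le t_i\le M$ for all $i\le q$.

A *gadget* has vertices $v_0,\dots,v_{q+1}$. For each $0\le i\le q-1$, it has $M$ lightpaths of *type $i$*, whose internal vertices are $v_{i+1},v_i,v_{i+2}$ in this order. The pattern consists of $K=\lceil2/\delta\rceil$ gadgets that share only $v_0$. The network is the complete graph on their vertices and on two further vertices, which are the endpoints of all lightpaths.

Give the three slots of a lightpath of type $i$ the values $t_i/M$, $1-t_i/M$, and $t_i/M$. This is a fractional assignment. Its usage $x$ satisfies $x(v_0)=K(M-\delta)$ and, in each gadget,
$$x(v_i)=M-t_i+t_{i-1}+t_{i-2}=M-s\quad(1\le i<q),\qquad x(v_q)=t_q-s.$$
Hence $r=\lceil x+s\rceil$ has $r(v_0)\le KM-1$, $r(v_i)=M$ for $1\le i<q$, and $r(v_q)\le F_q-1$.

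Suppose that $r$ serves the pattern. Then in some gadget, a lightpath of type 0 does not use $v_0$. In that gadget, let $a_i$ count the lightpaths of type $i$ that do not use $v_i$, and put $a_{-1}=0$. Each such lightpath must use both $v_{i+1}$ and $v_{i+2}$. The bound at $v_i$ gives
$$M-a_i+a_{i-1}+a_{i-2}\le M\qquad(1\le i<q).$$
Since $a_0\ge1$, induction yields $a_i\ge F_i$ for all $i<q$. Thus $v_q$ is used at least $a_{q-1}+a_{q-2}\ge F_q$ times, a contradiction. ■

*Remark 1:* The proof of Theorem 2 also applies to routes that revisit vertices, with one slot per visit. For such routes, $\lceil x+s\rceil$ can fail for every $0\le s<1$. To see this, repeat the proof above with internal vertices $v_{i+1},v_i,v_{i+1}$, with $2^i$ in place of $F_i$, and with $t_i=\delta2^i+s(2^i-1)$, where $\delta+s<1$. Any improvement of Theorem 2 to $\lceil x+s\rceil$ with $s<1$ must therefore use the fact that lightpaths are simple.

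## V. Computing the assignments

Finding fair independent sets in cycles is PPA-complete [10], so we do not expect Fact 1 to be efficiently constructive. In this section we replace it by an algorithm whose error is small at most vertices. The operations Cut and Fix below are those of [8], and the linear algebra in Fix is as in [7]. The rule for choosing the cuts and its analysis are our contribution.

*Lemma 2:* Let the $N$ vertices of a path be partitioned into possibly empty sets $U_v$, $v\in V$, where $|V|=n$. One can find in polynomial time an independent set $S$ such that the numbers $e_v=(|U_v|/2-|S\cap U_v|)^+$ satisfy
$$\sum_{v\in V}2^{e_v/48}=\mathcal O(n+N).$$

*Proof:* We call the vertices of the path *beads*, and say that the beads of $U_v$ have *color* $v$. We maintain a value $z(a)\in[0,1]$ for each bead $a$, initially $1/2$. A bead is *active* if its value is not an integer. A *piece* is a maximal subpath of active beads.

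Throughout, the values of two adjacent beads sum to at most 1, with equality inside a piece. In particular, any bead next to a piece has value 0. Two operations preserve these properties.

**Cut.** Set the value of an active bead to 0. The total value of its color drops by less than 1.

**Fix.** For a piece $Q$, define $b_Q\in\mathbb Z^V$ by letting $b_Q(v)$ be the number of beads of color $v$ in odd positions of $Q$ minus the number in even positions. Suppose that $\sum_Q\theta_Qb_Q=0$ for some $\theta\ne0$. In every piece $Q$, add $\tau\theta_Q$ in the odd positions and subtract it in the even ones. Increase $\tau$ from 0 until some value becomes integral. The whole piece containing that bead becomes integral at the same moment, and the total value of each color is unchanged. Repeat until the vectors of the remaining pieces are linearly independent.

After Fix, the matrix with columns $b_Q$ has a nonsingular square submatrix that uses all the columns. A nonzero term of its determinant shows that

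($*$) *the remaining pieces can be given distinct colors, each occurring in its piece.*

The algorithm stops when no bead is active, and outputs the set $S$ of beads with value 1. This set is independent, and $e_v$ is at most the number of cut beads of color $v$. It remains to choose the cuts.

Give each bead of $U_v$ the weight $1/|U_v|$. Let $w(Q)$ be the total weight of a piece $Q$, and put $\Phi=\sum_Qw(Q)^2$, the sum being over the current pieces.

**Initial cuts.** Divide the path greedily into consecutive blocks with weights in $[1,2)$, followed by a remainder of weight less than 1. Each color has total weight at most 1, so any $m$ blocks contain at least $m$ colors. By Hall's theorem we can choose one bead in each block, all of different colors. Cut these beads. Every piece now has weight less than 4, and hence $\Phi\le4n$.

**Rounds.** At the start of a round, each color has 8 tokens. Cutting a bead costs one token of its color. An active bead is *available* if its color still has a token. While there is an available bead, perform the following *step*.

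1. Select a heaviest piece $Q$ among those containing an available bead. Choose a *median* of $Q$, that is, a bead with weight at most $w(Q)/2$ strictly on each side of it in $Q$.
2. Cut the last available bead of $Q$ at or before the median, if there is one.
3. Cut the first bead of $Q$ after the median that is still available, if there is one.

When no bead is available, apply Fix. This ends the round.

We claim that a round reduces $\Phi$ by a factor of at least 2. Let $\Phi$ and $\Phi'$ be its values before and after the round.

A step divides $Q$ into at most three parts. The middle part has no available bead, so it is not selected again in this round. Each of the two outer parts has weight at most $w(Q)/2$, so their squared weights sum to at most $w(Q)^2/2$. Summing over successive generations of selected pieces gives
$$\sum_{Q\text{ selected}}w(Q)^2\le\Big(1+\frac12+\frac14+\cdots\Big)\Phi=2\Phi.\tag{3}$$

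Now let $R$ be a piece that remains after the round, and let $v$ be its color in ($*$). Since $R$ has no available bead, $v$ has spent all 8 tokens. At the start of any step in which $v$ spent a token, the piece containing $R$ had an available bead of color $v$. The piece selected in that step therefore had weight at least $w(R)$.

Charge $w(R)^2/8$ to each token of $v$. By ($*$), no token is charged twice. Each step spends at most two tokens, so (3) gives
$$\Phi'\le\frac28\sum_{Q\text{ selected}}w(Q)^2\le\frac\Phi2,$$
as claimed.

**Errors.** Let $T_v$ be the number of rounds that start with an active bead of color $v$. Then $e_v\le1+8T_v$. For $t\ge1$, let $B_t=\{v:T_v\ge t\}$. At the start of round $t$, each color in $B_t$ has an active bead, and therefore
$$\sum_{v\in B_t}|U_v|^{-2}\le\Phi\le8n\cdot2^{-t}.$$
Thus at most $8n\cdot2^{-t/3}$ colors in $B_t$ have $|U_v|\le2^{t/3}$. At most $N\cdot2^{-t/3}$ colors have $|U_v|>2^{t/3}$. It follows that $|B_t|\le(8n+N)2^{-t/3}$, and
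$$\sum_v2^{e_v/48}\le2\sum_v2^{T_v/6}\le2\Big(n+\sum_{t\ge1}|B_t|\,2^{t/6}\Big)=\mathcal O(n+N).$$

**Running time.** Each cut and each move of Fix makes a bead inactive for good, so there are at most $N$ of them in total. The vector $\theta$ can be chosen integral and of polynomial bit length. A move then multiplies a common denominator of the values by at most one entry of $\theta$, so all numbers keep polynomial length. ■

*Theorem 4:* There is a deterministic polynomial-time algorithm for $(d,p)$-TR that outputs a placement, together with assignments for all $p$ patterns, of cost
$$\mathrm{OPT}+\mathcal O\big(n\log(\min\{p,n\}\cdot(2+\mathrm{OPT}/n))\big).$$
In particular, if $\mathrm{OPT}\ge\lambda n$ with $\lambda\ge2$, its ratio is $1+\mathcal O(\log(p\lambda)/\lambda)$.

*Proof:* Let $x$ be an optimal solution of (2), and put $X=\sum_vx(v)\le\mathrm{OPT}$.

First consider one pattern, with a fractional assignment $y$ of usage at most $x$. Let $h$ be the least positive integer such that $2^h$ exceeds the number of slots. Obtain $Y_h$ by rounding $2^hy$ up at every slot. Then $Y_h(v)\le2^h(x(v)+1)$.

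For $j=h,\dots,1$, apply Lemma 2 to $P(Y_j)$, obtaining a set $S$ with errors $e_{j,v}$, and put $Y_{j-1}=(Y_j)_S$. By Lemma 1, $Y_0$ is an assignment. By (1),
$$Y_{j-1}(v)\le Y_j(v)/2+e_{j,v},\tag{4}$$
and hence
$$Y_0(v)\le x(v)+1+2g_v,\qquad\text{where } g_v=\sum_{j=1}^h2^{-j}e_{j,v}.\tag{5}$$

We next bound the sizes of the paths $P(Y_j)$. Put $\sigma_j=n+2^{-j}\sum_vY_j(v)$. The number of odd slots of $Y_j$ is at most $\sum_vY_j(v)$, so Lemma 2 gives
$$\sum_v2^{e_{j,v}/48}=\mathcal O(2^j\sigma_j).\tag{6}$$
In particular, $\sum_ve_{j,v}^2=\mathcal O(2^j\sigma_j)$. Since $n\le\sigma_j$, the Cauchy–Schwarz inequality yields $\sum_ve_{j,v}=\mathcal O(2^{j/2}\sigma_j)$. By (4),
$$\sigma_{j-1}\le\sigma_j+2^{1-j}\sum_ve_{j,v}\le\big(1+\mathcal O(2^{-j/2})\big)\sigma_j.$$
The product of these factors over all $j\ge1$ converges, and $\sigma_h\le2n+X$. So $\sigma_j=\mathcal O(n+X)$ for every $j$.

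Since $\sum_{j\ge1}j2^{-j}=2$, we have
$$\frac{g_v}{48}\le2+\sum_{j=1}^h2^{-j}\Big(\frac{e_{j,v}}{48}-j\Big).$$
Apply the convexity of $t\mapsto2^t$ with the weights $2^{-1},\dots,2^{-h}$, putting the remaining weight $2^{-h}$ on $t=0$. With (6), this gives
$$\sum_v2^{g_v/48}\le4\Big(2^{-h}n+\sum_{j=1}^h4^{-j}\sum_v2^{e_{j,v}/48}\Big)=\mathcal O(n+X).\tag{7}$$

Now run this procedure for every pattern, and let $r(v)$ be the largest usage of $v$ among the $p$ assignments. Let $g^*_v$ be the largest value of $g_v$. There is a set of at most $\min\{p,n\}$ patterns in which all $n$ of these maxima are attained. Adding (7) over this set and using convexity once more, we obtain
$$2^{\frac1{48n}\sum_vg^*_v}\le\frac1n\sum_v2^{g^*_v/48}=\mathcal O\big(\min\{p,n\}\cdot(1+X/n)\big).$$
By (5), the cost of $r$ is at most $X+n+2\sum_vg^*_v$. Taking logarithms in the last display gives the stated cost. The ratio follows because $\log(p(2+\mu))/\mu$ is decreasing in $\mu>0$. ■

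## VI. More general settings

Theorem 2 controls every vertex separately, and its placement depends only on $x$. In this section we apply it to three extensions of the model.

### A. Bounded number of regenerators per vertex

Let $k^*$ be the least integer $k$ such that $k$ regenerators at every vertex serve all the patterns. Let $\kappa$ be the least real number that does so fractionally. It can be computed by linear programming.

*Proposition 2:* (a) We have $k^*\in\{\lceil\kappa\rceil,\lceil\kappa\rceil+1\}$. Deciding which value is correct is NP-hard, even for $d=3$ and $p=1$.

(b) Let $k\ge k^*$ be an integer, and let $\mathrm{OPT}_k$ be the optimum among placements with at most $k$ regenerators per vertex. In polynomial time one can compute a placement that serves all the patterns, has at most $k+1$ regenerators per vertex, and costs less than $\mathrm{OPT}_k+2n$.

*Proof:* Clearly $k^*\ge\lceil\kappa\rceil$, and Theorem 2 gives $k^*\le\lceil\kappa\rceil+1$. Deciding whether $k^*\le1$ is NP-complete for $d=3$ and $p=1$ [2]. For (b), add the constraints $x(v)\le k$ to (2) and output $\lceil x\rceil+1$. ■

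### B. Patterns that are not listed in advance

Call a pattern $L$ a *mixture* of $L_1,\dots,L_p$ if there are $\mu_1,\dots,\mu_p\ge0$ with sum 1 that satisfy the following condition. Every route with multiplicities $a_1,\dots,a_p$ in the given patterns occurs at most $\sum_i\mu_ia_i$ times in $L$. Traffic halfway between a day pattern and a night pattern is an example.

*Proposition 3:* (a) The placement of Theorem 3 serves every mixture of $L_1,\dots,L_p$.

(b) For any $W:V\to\mathbb Z_{\ge0}$, the placement $\lceil W/d\rceil+1$ serves every pattern in which each vertex $v$ is internal to at most $W(v)$ lightpaths.

*Proof:* (a) Let $y_1,\dots,y_p$ be the fractional assignments in the solution of (2). Consider a route occurring in $L$, and put $A=\sum_i\mu_ia_i>0$. Average the values on all copies of this route in $L_1,\dots,L_p$, giving weight $\mu_i/A$ to each copy in $L_i$. Use these averaged values on each of the at most $A$ copies in $L$. The result is a fractional assignment whose usage at $v$ is at most $\sum_i\mu_iy_i(v)\le x(v)$. Theorem 2 now applies.

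(b) Give every slot the value $1/d$, and apply Theorem 2. ■

For constant $W$, part (b) is within one of the best possible uniform bound. Indeed, $W$ copies of a lightpath with $d$ internal vertices force $\lceil W/d\rceil$ regenerators at some vertex.

### C. Weighted edges

The only property of a window used in Lemma 1 is that its slots are consecutive on one lightpath. Theorems 2–4 therefore hold, with the same proofs, when each lightpath comes with an arbitrary family of nonempty intervals of slots as its windows. This covers edges of different lengths and a different reach for each lightpath, provided that no single edge of a lightpath exceeds its reach.

## VII. Conclusions and further research

We proved that, for fixed routes, one spare regenerator per vertex turns any fractionally feasible integral placement into a feasible one. The placement version of $(d,p)$-TR can thus be approximated within an additive $2n$, and an error of order $n$ is unavoidable unless P = NP. Three questions remain open.

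First, let $s^*$ be the infimum of the values $s$ for which $\lceil x+s\rceil$ always suffices. Theorem 2 and Proposition 1 give $(\sqrt5-1)/2\le s^*\le1$. By Remark 1, the upper bound is exact for routes that may revisit vertices. We do not know the value for simple lightpaths.

Second, unless P = NP, the best additive error per vertex achievable in polynomial time for the placement version lies between 1 and 2. Its exact value is unknown.

Finally, we do not know whether the assignments promised by Theorem 2 can be found in polynomial time. The hardness result of [10] concerns the tool we use and does not settle this question. An efficient algorithm using any constant number of spares per vertex would remove the logarithm from Theorem 4.

## References

[1] G. B. Mertzios, I. Sau, M. Shalom, and S. Zaks, "Placing regenerators in optical networks to satisfy multiple sets of requests," *IEEE/ACM Transactions on Networking*, vol. 20, no. 6, 2012.

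[2] M. Flammini, A. Marchetti-Spaccamela, G. Monaco, L. Moscardelli, and S. Zaks, "On the complexity of the regenerator placement problem in optical networks," *IEEE/ACM Transactions on Networking*, vol. 19, no. 2, pp. 498–511, 2011.

[3] G. B. Mertzios, M. Shalom, P. W. H. Wong, and S. Zaks, "Online regenerator placement," *Theory of Computing Systems*, vol. 61, no. 3, pp. 739–754, 2017.

[4] R. Aharoni, N. Alon, E. Berger, M. Chudnovsky, D. Kotlar, M. Loebl, and R. Ziv, "Fair representation by independent sets," in *A Journey Through Discrete Mathematics*. Springer, 2017.

[5] M. Alishahi and F. Meunier, "Fair splitting of colored paths," *Electronic Journal of Combinatorics*, vol. 24, no. 3, 2017, arXiv:1704.02921.

[6] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European Journal of Combinatorics*, vol. 7, pp. 151–160, 1986.

[7] N. Alon and A. Graur, "Efficient splitting of measures and necklaces," arXiv:2006.16613, 2020.

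[8] S. Balasubramanian, B. Kalyanasundaram, and M. Velauthapillai, "Achieving fairness with hard constraints in scheduling, matching, and matroid intersection," arXiv:2612.47190, 2026.

[9] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM Journal on Computing*, vol. 34, no. 5, 2005, arXiv:cs/0304026.

[10] I. Haviv, "The complexity of finding fair independent sets in cycles," in *Proceedings of the 12th Innovations in Theoretical Computer Science Conference (ITCS)*, 2021, arXiv:2011.01770.
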